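# A PIECEWISE AFFINE INTEGRAND WHOSE RELAXATION IS NOT CODIFFERENTIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper the relaxation of multidimensional variational problems with codifferentiable integrand is studied. For $d\ge 2$ independent variables and $m\ge 17$ unknown functions, a coercive piecewise affine integrand with finitely many pieces is constructed whose quasiconvex envelope is not directionally differentiable at the origin. In particular, the envelope is not codifferentiable, is not a difference of convex functions and is not semialgebraic. The corresponding integral functional is codifferentiable everywhere, while the relaxed functional has no directional derivative at a point of global minimum along some smooth compactly supported variation. No such example exists for $d=1$ or $m=1$.

**Mathematics Subject Classification.** 49J45, 49J52, 49K10.

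**Keywords and phrases.** Nonsmooth analysis, calculus of variations, codifferentiable function, quasiconvex envelope.

## 1. Introduction

In this paper a limitation of the codifferential approach to nonsmooth problems of the calculus of variations is established. This approach, based on the calculus of Demyanov and Rubinov [6], was proposed by Dolgopolik [7]. He proved that, under suitable assumptions, an integral functional inherits codifferentiability from its integrand, and deduced necessary optimality conditions for any number of variables and unknown functions. The assumptions were later weakened in [8]. The basic admissible integrand is the sum of a maximum and a minimum of finitely many smooth functions.

A problem with such an integrand is nonconvex and often has no solution. The standard remedy is relaxation, that is, the replacement of the integrand by its quasiconvex envelope [5]. Since the class of codifferentiable functions is closed under algebraic operations, finite maxima and finite minima, one may ask whether it is also closed under relaxation. If there is one independent variable or one unknown function, then the envelope of a nonnegative integrand depending only on the gradient is convex, and the answer is positive.

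The known regularity results do not settle the vectorial case. Ball, Kirchheim and Kristensen [2] proved that the envelope of a differentiable integrand with natural growth is continuously differentiable. Conti, Faraco, Maggi and Müller [3] constructed a rank-one convex function on symmetric $2\times2$ matrices whose Hessian is not a measure. The methods of Müller [11] and Zhang [17] yield irregular quasiconvex functions when they are applied to the distance to an irregular set of conformal matrices, but then the irregularity is already present in the integrand. For finite data there are results in the opposite direction: Meroni and Raiţă [10] showed that the rank-one convex hull of finitely many triangular $2\times2$ matrices is semialgebraic.

Our main goal is to show that relaxation destroys codifferentiability even in the simplest case covered by [7]. For $d\ge2$ and $m\ge17$ we construct an integrand on $\mathbb R^{m\times d}$ that is the sum of a maximum and a minimum of finitely many *affine* functions, and whose quasiconvex envelope has no one-sided derivative at the origin in a certain direction (Thm. 5.1). To our knowledge, no piecewise affine, or even semialgebraic, integrand with this property was known. We then show that the relaxed functional is not codifferentiable at a point of global minimum, even if only variations with zero boundary values are allowed (Thm. 6.1). The restriction $d\ge2$ is sharp. We do not claim that the number 17 is optimal.

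The construction starts from the four-point configuration of Tartar [16] (see also [1]), whose rigidity was studied in [12, 13]. We couple it with two monotone relations and compare solutions by a div-curl argument in the spirit of [15]. This forces a hidden parameter to be close to a power of $1/2$, but with an energy gap that is too small to affect first derivatives. We therefore square the parameter three times by means of polyhedral constraints, and store the result in a conformal block. There a weak type estimate, used as in [11], gives a gap of the first order.

## 2. Codifferentiable functions and quasiconvex envelopes

In this section we fix the notation and recall the results that will be used.

For a vector or a matrix $\xi$ we denote by $|\xi|$ the sum of the absolute values of its entries. Distances are taken in this norm. The Lebesgue measure is denoted by $\mu$, the indicator of a set $S$ by $\mathbf 1_S$, and $a_+=\max\{a,0\}$. We put $\mathbb T=\mathbb R/\mathbb Z$. An integral without a specified domain is taken over $\mathbb T^2$, which is identified with the unit square. By Parseval's identity,
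$$\int \partial_1v\,\partial_2w=\int\partial_2v\,\partial_1w\qquad\forall v,w\in W^{1,2}(\mathbb T^2).\tag{2.1}$$

**Definition 2.1** ([6, 7]). A real function $F$ on a normed space $E$ is *codifferentiable* at $u$ if there are nonempty convex weak\* compact sets $\underline dF(u),\overline dF(u)\subset\mathbb R\times E^*$ such that for every $h\in E$
$$F(u+\alpha h)-F(u)=\max_{[a,\varphi]\in\underline dF(u)}(a+\alpha\varphi(h))+\min_{[b,\psi]\in\overline dF(u)}(b+\alpha\psi(h))+o(\alpha)\quad\text{as }\alpha\downarrow0 .$$

The maximum is a finite convex function of $\alpha$, the minimum is a finite concave one, and their sum vanishes at $\alpha=0$. Hence a codifferentiable function has one-sided derivatives in all directions. Every difference of continuous convex functions is codifferentiable.

For a continuous function $g\colon\mathbb R^{m\times d}\to[0,\infty)$, the quasiconvex envelope is given by the formula
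$$Qg(\xi)=\inf\Big\{\int_{(0,1)^d}g(\xi+\nabla\varphi)\,dx\ \Big|\ \varphi\colon[0,1]^d\to\mathbb R^m\text{ is Lipschitz and vanishes on the boundary}\Big\}.\tag{2.2}$$
Like any finite quasiconvex function, it is rank-one convex (*i.e.* convex along every line whose direction has rank one) and locally Lipschitz. If $\min\{m,d\}=1$, then it is convex.Suppose that $\Omega$ is a bounded Lipschitz domain and that $g$ has growth and coercivity of order $p\in(1,\infty)$. Then $\int_\Omega Qg(\nabla u)\,dx$ is the sequentially weakly lower semicontinuous envelope of $\int_\Omega g(\nabla u)\,dx$ on $W^{1,p}(\Omega,\mathbb R^m)$. For these facts see [5], Chapters 5, 6 and 9.

We also need the weak type inequality for the Beurling transform ([14], Chap. II). Let $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. If $v\colon\mathbb R^2\to\mathbb C$ is Lipschitz and compactly supported, then
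$$\mu\{|\partial v|>\lambda\}\le C\lambda^{-1}\|\bar\partial v\|_1\qquad\forall\lambda>0 .\tag{2.3}$$

## 3. A piecewise affine integrand

In this section we define the integrand. Consider the points
$$A_1=(-1,0),\quad A_2=(1,-1),\quad A_3=(2,1),\quad A_4=(0,2),$$
with indices understood modulo 4. Let $K_0\subset\mathbb R^6$ consist of the following points $\omega$, where $\tau$ runs over $[0,1]$:
$$\begin{aligned}
&(-1,0,\ 0,0,\ -\tau,0), &&(1,-1,\ 0,0,\ \tau,-\tau),\\
&(1,1,\ A_i,\ 0,\tau)\quad (i=1,3), &&(1,1,\ A_i,\ \tau,0)\quad(i=2,4),\\
&(1,1,\ A_i,\ 1,1)\quad(i=1,2,3,4).
\end{aligned}\tag{3.1}$$
For $\omega\in\mathbb R^6$ denote by $M(\omega)$ the $6\times2$ matrix whose $n$-th row is $(\omega_n,0)$ for odd $n$ and $(0,\omega_n)$ for even $n$. Put
$$H(\chi,s,\sigma)=\begin{pmatrix}\chi s&\chi\\ \chi\sigma&\chi s\\ (2\chi^2-1)s&0\end{pmatrix},\qquad \chi\in\{-1,0,1\},\quad s,\sigma\in[0,1].$$

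**Definition 3.1.** The set $K\subset\mathbb R^{17\times2}$ consists of all matrices obtained by placing the five blocks
$$M(\omega),\quad H(\chi_1,s_1,s_2),\quad H(\chi_2,s_2,s_3),\quad H(\chi_3,s_3,s_4),\quad s_4I$$
one below another. Here $I$ is the $2\times2$ identity matrix, and

1. $\omega\in K_0$ and $s_1,\dots,s_4\in[0,1]$;
2. $\chi_1=\chi_2=\chi_3=0$ if $\omega_1=-1$, and $\chi_1,\chi_2,\chi_3\in\{-1,1\}$ if $\omega_1=1$;
3. $s_1=\omega_5$ if $\omega_2=-1$.

We denote by $P$ the matrix whose last block is $I$ and whose other blocks vanish.

The set $K$ is a finite union of convex polytopes. The parameters $\omega,\chi_j,s_j$ are continuous functions of a point of $K$.

Let $m\ge17$ and $d\ge2$. We embed $K$ and $P$ into $\mathbb R^{m\times d}$ by adding zero rows and columns, and define
$$f(\xi)=\operatorname{dist}(\xi,K),\qquad R=\max_{\xi\in K}|\xi| .$$

**Proposition 3.2.** *The function $f$ is the sum of a maximum and a minimum of finitely many affine functions, and $|\xi|-R\le f(\xi)\le|\xi|+R$.*

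*Proof.* Our norm is polyhedral, so the distance $f_i$ to each of the polytopes forming $K$ is a maximum of finitely many affine functions. It remains to write
$$f=\min_if_i=\sum_if_i-\max_i\sum_{j\ne i}f_j .$$
The bounds follow from the triangle inequality. □

## 4. Two truncations of periodic functions

In this section we describe two ways of modifying a function. The first one is the usual Lipschitz truncation ([9], Sect. 6.6.3), which was applied to quasiconvex envelopes in [17].

**Proposition 4.1.** *For any Lipschitz $\varphi\colon\mathbb T^2\to\mathbb R^{17}$ and any $\lambda>0$ there is a Lipschitz $\psi\colon\mathbb T^2\to\mathbb R^{17}$ such that*
$$|\nabla\psi|\le C\lambda,\qquad\mu\{\psi\ne\varphi\}\le\frac C\lambda\int_{\{|\nabla\varphi|>\lambda\}}|\nabla\varphi|,$$
*where $C$ is an absolute constant.*

The usual proof applies on the torus. The function $\varphi$ is $C\lambda$-Lipschitz on the set where the maximal function of $|\nabla\varphi|$ does not exceed $2\lambda$, and $\psi$ is a Lipschitz extension from this set. Recall that $\nabla\psi=\nabla\varphi$ a.e. on $\{\psi=\varphi\}$.

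The second operation bounds one partial derivative from above without increasing the norms of the other derivatives. It is a periodic form of isotonic regression.

**Proposition 4.2.** *Let $w\in W^{1,2}(\mathbb T^2)$, $i\in\{1,2\}$ and $\kappa>0$. Then there exist $\widetilde w\in W^{1,2}(\mathbb T^2)$ and a measurable set $S$ such that*
$$\partial_i\widetilde w=\kappa\ \text{ a.e. on }S,\qquad\partial_i\widetilde w=\partial_iw\le\kappa\ \text{ a.e. outside }S,\tag{4.1}$$
*and for the derivative $D$ in any fixed direction*
$$\|D\widetilde w\|_2\le\|Dw\|_2,\qquad\|D(w-\widetilde w)\|_2\le\|Dw\|_2,\qquad\|D\widetilde w\|_1\le\|Dw\|_1 .\tag{4.2}$$

We call $\widetilde w$ the *truncation of $w$ in the variable $x_i$ at the level $\kappa$*.

*Proof.* We may suppose that $i=1$. Let $\mathcal C$ be the set of all $v\in L_2(\mathbb T)$ such that $v(\cdot+h)-v\le\kappa h$ a.e. for every $h>0$. This set is closed and convex. It is invariant under translations, addition of constants, and pointwise maxima and minima. Let $\pi$ be the metric projection onto $\mathcal C$. Then $\pi$ commutes with translations and preserves mean values, and both $\pi$ and $\mathrm{id}-\pi$ are nonexpansive in $L_2$.

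Let us check that $\pi$ is nonexpansive in $L_1$. Suppose first that $v_1\le v_2$, and put $z=(\pi v_1-\pi v_2)_+$. Both $\pi v_1-z$ and $\pi v_2+z$ belong to $\mathcal C$, so
$$\langle v_1-\pi v_1,-z\rangle\le0,\qquad\langle v_2-\pi v_2,z\rangle\le0 .$$
Adding these inequalities, one gets $\langle v_2-v_1,z\rangle+\|z\|_2^2\le0$, whence $z=0$. Thus $\pi$ preserves order. As in [4], for arbitrary $v_1,v_2$ it follows that
$$\int_{\mathbb T}(\pi v_1-\pi v_2)_+\le\int_{\mathbb T}\big(\pi\max\{v_1,v_2\}-\pi v_2\big)=\int_{\mathbb T}(v_1-v_2)_+ .$$
Adding the same inequality with $v_1$ and $v_2$ interchanged proves the claim.

Define $\widetilde w(\cdot,x_2)=\pi(w(\cdot,x_2))$. The map $w\mapsto\widetilde w$ commutes with all translations of $\mathbb T^2$ and inherits the three nonexpansiveness properties. Applying them to $w$ and its translates, and passing to the limit in difference quotients, one obtains $\widetilde w\in W^{1,2}(\mathbb T^2)$ and (4.2).

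Clearly $\partial_1\widetilde w\le\kappa$. Put $S=\{\partial_1\widetilde w=\kappa\}$. Fix $x_2$ for which $w(\cdot,x_2)$ and $\widetilde w(\cdot,x_2)$ are absolutely continuous. Their difference $\rho$ has zero mean, and therefore has a periodic primitive $\Gamma$.

Let $\delta>0$ and $E_\delta=\{x_1\mid\partial_1\widetilde w(x_1,x_2)\le\kappa-\delta\}$. Take a bounded function $\theta$ with zero mean that vanishes outside $E_\delta$, and let $\Theta$ be its periodic primitive. Then $\widetilde w(\cdot,x_2)+\alpha\Theta\in\mathcal C$ for small $|\alpha|$, and hence
$$0=\int_{\mathbb T}\rho\,\Theta=-\int_{\mathbb T}\Gamma\theta .$$
So $\Gamma$ is a.e. constant on $E_\delta$. The derivative of an absolutely continuous function vanishes a.e. on each level set. Using this twice, one finds that $\rho=0$ and then $\rho'=0$ a.e. on $E_\delta$. Since $\delta$ is arbitrary, (4.1) follows. □

## 5. Nondifferentiability of the relaxed integrand

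Denote $\Lambda=\{256^{-k}\mid k=0,1,2,\dots\}$.

**Theorem 5.1.** *Let $m\ge17$ and $d\ge2$, and let $f$ and $P$ be as in Section 3. Then $Qf(0)=0$, and there is an absolute constant $c>0$ such that*
$$c\,t\left(\frac{\operatorname{dist}(t,\Lambda)}t\right)^{16}\le Qf(tP)\le2\operatorname{dist}(t,\Lambda)\qquad\forall t\in(0,1].\tag{5.1}$$
*In particular,*
$$0=\liminf_{t\downarrow0}\frac{Qf(tP)-Qf(0)}t<\limsup_{t\downarrow0}\frac{Qf(tP)-Qf(0)}t,\tag{5.2}$$
*and $Qf$ is not codifferentiable at the origin.*

The proof rests on three lemmas. The first one provides the zeros of the envelope.

**Lemma 5.2.** *Let $\Phi\colon\mathbb R^{m\times d}\to[0,\infty)$ be rank-one convex and vanish on $K$. Then $\Phi(tP)=0$ for all $t\in\Lambda\cup\{0\}$.*

*Proof.* By continuity it suffices to consider $t=256^{-k}$. Put $s_1=2^{-k}$ and $s_{j+1}=s_j^2$, so that $s_4=t$. For $\omega\in\mathbb R^6$ let $\Xi(\omega)$ be the matrix with the first block $M(\omega)$, the last block $tI$, and the three middle blocks
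$$\begin{pmatrix}0&0\\0&0\\ \omega_1s_j&0\end{pmatrix},\qquad j=1,2,3 .$$
Then $\Xi(0)=tP$. A change of $(\omega_1,\omega_3,\omega_5)$ affects only the first column of $\Xi(\omega)$, and a change of $(\omega_2,\omega_4,\omega_6)$ affects only the second one. Hence $F=\Phi\circ\Xi$ is convex in each of these two groups of variables.

Let $\omega\in K_0$, and suppose that $\omega_5=s_1$ in the case $\omega_2=-1$. We claim that $F(\omega)=0$. If $\omega_1=-1$, then $\Xi(\omega)\in K$. If $\omega_1=1$, then the $j$-th middle block is the midpoint of the matrices $H(\pm1,s_j,s_j^2)$, whose difference has rank one. The claim follows by averaging successively over $\chi_1,\chi_2,\chi_3$.

Put $J_1=(0,0)$, $J_2=(1,0)$, $J_3=(1,1)$, $J_4=(0,1)$ and $F_i(y,z)=F(1,1,J_i,y,z)$, with indices modulo 4. One has $J_i=\frac12(A_i+J_{i+1})$. The points $A_i$ and $J_{i+1}$ differ only in the first coordinate for odd $i$, and only in the second one for even $i$. Therefore $F_i(1,1)\le\frac12F_{i+1}(1,1)$ for all $i$, which implies $F_i(1,1)=0$. Similarly, for $y,z\in[0,1]$,
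$$F_i(y,z)\le\tfrac12F_{i+1}(2y,z)\quad(i\text{ odd}),\qquad F_i(y,z)\le\tfrac12F_{i+1}(y,2z)\quad(i\text{ even}).$$
After $2k$ such steps one obtains $F_1(s_1,s_1)\le4^{-k}F_{2k+1}(1,1)=0$. Finally,
$$\begin{aligned}F(1,0,0,0,s_1,0)&\le\tfrac12F(1,-1,0,0,s_1,-s_1)+\tfrac12F_1(s_1,s_1)=0,\\ F(0)&\le\tfrac12F(-1,0,0,0,-s_1,0)+\tfrac12F(1,0,0,0,s_1,0)=0 .\end{aligned}$$
□

In the next two lemmas $C$ denotes constants depending only on $L$. For $k=0,1,\dots$ we introduce the polynomial
$$q_k(s)=(s-2^{-k-1})(2^{-k}-s),$$
which is positive exactly between two consecutive powers of $1/2$.

**Lemma 5.3.** *Let $\psi\colon\mathbb T^2\to\mathbb R^6$ be Lipschitz with $|\nabla\psi|\le L$, and let $\omega\colon\mathbb T^2\to K_0$ be measurable. Suppose that $\int|\nabla\psi-M(\omega)|\le\varepsilon$, and put $B=\{\omega_2=-1\}$. Then*
$$\mu(B)\ge\frac14-\varepsilon,\qquad\int_Bq_k(\omega_5)\le C\,16^k\varepsilon\quad\forall k\ge0 .\tag{5.3}$$

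*Proof.* Let $e=|\nabla\psi-M(\omega)|$, so that $e\le L+7$. Let $B'=\{\omega_1=-1\}$. Since $\nabla\psi$ has zero mean, the numbers
$$\int\omega_1=1-2\mu(B'),\qquad\int\omega_2=1-\mu(B')-2\mu(B)$$
are at most $\varepsilon$ in absolute value. This gives the first inequality. The second one is proved in three steps.

*Step 1: repeated truncation.* Let $i(n)=1$ for odd $n$ and $i(n)=2$ for even $n$. Put $v_1=\psi_1$, $v_2=\psi_2$, $w_3=\psi_3$, $w_4=\psi_4$. For $n\ge3$ let $v_n$ be the truncation of $w_n$ in the variable $x_{i(n)}$ at the level 1, let $S_n$ be the corresponding set, and put $w_{n+2}=v_n-w_n$.

For $n\le6$ one has $\|\partial_{3-i(n)}\psi_n\|_2^2\le L\varepsilon$. By (4.2), all the functions just defined satisfy
$$\|\partial_{3-i(n)}v_n\|_2^2\le L\varepsilon,\qquad\|\partial_{3-i(n)}w_n\|_2^2\le L\varepsilon .\tag{5.4}$$

We approximate their remaining derivatives by integer-valued functions. Put $h_1=\omega_1$, $h_2=\omega_2$, $a_3=\omega_3$, $a_4=\omega_4$, and for $n\ge3$
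$$h_n=\begin{cases}1&\text{on }S_n,\\ \min\{a_n,1\}&\text{outside }S_n,\end{cases}\qquad a_{n+2}=h_n-a_n .\tag{5.5}$$
By induction, $h_n\in\{-1,0,1\}$ and $a_n\in\{-1,0,1,2\}$. By (4.1), the functions $\partial_{i(n)}v_n$ and $\partial_{i(n)}w_n$ obey the same recursion as $h_n$ and $a_n$. At a fixed point of the torus, both maps $a_n\mapsto h_n$ and $a_n\mapsto a_{n+2}$ are 1-Lipschitz. Hence
$$|\partial_{i(n)}v_n-h_n|\le e,\qquad|\partial_{i(n)}w_n-a_n|\le e\qquad\text{a.e.}$$

Let $X$ be any of the functions $h_n$, $a_n$ with odd $n$, or $\omega_5$. Let $X'$ be any of the functions $h_n$, $a_n$ with even $n$, or $\omega_6$. Replacing them by the corresponding derivatives changes $\int XX'$ by at most $\int e(4+e)$. Thus (2.1), (5.4) and the Cauchy–Schwarz inequality give
$$\Big|\int X\Big|\le\varepsilon,\qquad\Big|\int X'\Big|\le\varepsilon,\qquad\Big|\int XX'\Big|\le C\varepsilon,\tag{5.6}$$
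with $C$ independent of the indices.

*Step 2: the structure of the sequence $h_n$.* For $n\ge3$ put
$$U_n=\{h_n=0,\ a_{n+1}=2\},\qquad V_n=\{h_{n-1}\ne1,\ h_n=1\},\qquad N_n=N_{n-1}\cup U_n\cup V_n,$$
where $N_2=\emptyset$. Outside $B\cup B'$ define the index $\iota$ by $(\omega_3,\omega_4)=A_\iota$. We claim that for every $n\ge2$ each point outside $N_n$ is of one of two kinds.

* *Active:* $h_1=\dots=h_n=1$ and $(a_{n+1},a_{n+2})=A_{\iota+2-n}$.
* *Stopped at some $j\le n$:* $(h_1,\dots,h_n)=(1,\dots,1,-1,0,\dots,0)$ with $-1$ in the $j$-th place, and $(a_{n+1},a_{n+2})=(0,0)$. Here $j=1$ on $B'$ and $j=2$ on $B$. At all other points $j\ge3$ and $j\equiv\iota\pmod2$.

For $n=2$ this follows from (3.1). Suppose that it holds for $n-1$. By (5.5), the possibilities outside $N_{n-1}$ are as follows.

| $(a_n,a_{n+1})$ | $h_n$ | outcome |
|---|---|---|
| $A_1=(-1,0)$ | $1$ | $(a_{n+1},a_{n+2})=A_4$ |
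| $A_1$ | $-1$ | $(a_{n+1},a_{n+2})=(0,0)$ |
| $A_2=(1,-1)$ | $1$ | $(a_{n+1},a_{n+2})=A_1$ |
| $A_3=(2,1)$ | $1$ | $(a_{n+1},a_{n+2})=A_2$ |
| $A_4=(0,2)$ | $1$ | $(a_{n+1},a_{n+2})=A_3$ |
| $A_4$ | $0$ | the point lies in $U_n$ |
| $(0,0)$ | $0$ | $(a_{n+1},a_{n+2})=(0,0)$ |
| $(0,0)$ | $1$ | the point lies in $V_n$ |

In the second line the point stops at $j=n$. There $\iota+3-n\equiv1\pmod4$, so $j\equiv\iota\pmod2$. This proves the claim.

The table also shows that outside $N_{n-1}$
$$(1-h_n)a_{n+1}=2\cdot\mathbf 1_{U_n},\qquad(1-h_{n-1})h_n\ge\mathbf 1_{V_n}.$$
On $N_{n-1}$ both left-hand sides are at least $-2$. By (5.6), their integrals over $\mathbb T^2$ do not exceed $C\varepsilon$. Consequently,
$$\mu(U_n\setminus N_{n-1})\le\mu(N_{n-1})+C\varepsilon,\qquad\mu(V_n\setminus N_{n-1})\le2\mu(N_{n-1})+C\varepsilon .$$
Hence $\mu(N_n)\le4\mu(N_{n-1})+C\varepsilon$, and so
$$\mu(N_n)\le C\,4^n\varepsilon .\tag{5.7}$$

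*Step 3: comparison.* Fix $k\ge0$ and consider the convex combinations
$$Y=2^{-k-1}\Big(h_1+\sum_{l=1}^{k+1}2^{l-1}h_{2l+1}\Big),\qquad Z=2^{-k}\Big(h_2+\sum_{l=1}^{k}2^{l-1}h_{2l+2}\Big).$$
Put $W=(\omega_5-Y)(\omega_6-Z)$. Then $|Y|,|Z|\le1$ and $|W|\le4$, and $\int W\le C\varepsilon$ by (5.6). We evaluate $W$ outside $N_{2k+3}$, using Step 2 with $n=2k+3$.

* If the point is stopped at $j=1$, then $Z=\omega_6=0$, so $W=0$.
* If it is stopped at $j=2$, then $Y=2^{-k-1}$, $Z=-2^{-k}$ and $\omega_6=-\omega_5$, so $W=q_k(\omega_5)$.
* If it is stopped at an odd $j\ge3$, then $Y=0$, because the coefficient of $h_j$ equals the sum of the preceding ones. Since $\iota$ is odd, either $\omega_5=0$ or $\omega_5=\omega_6=1$. In both cases $W\ge0$.
* If it is stopped at an even $j\ge4$, then $Z=0$, and either $\omega_6=0$ or $\omega_5=\omega_6=1$. Again $W\ge0$.
* If it is active, then $Y=Z=1$, and $W\ge0$ because $\omega_5,\omega_6\le1$.

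Thus $W\ge\mathbf 1_B\,q_k(\omega_5)$ outside $N_{2k+3}$. Since $|q_k|\le1$ on $[0,1]$, one has
$$\int_Bq_k(\omega_5)\le\int W+5\mu(N_{2k+3}),$$
and (5.7) completes the proof. □

The set $K$ imposes no relation between $s_j$ and $s_{j+1}$. The next lemma shows that for gradients the block $H$ nevertheless extracts a square root: if $\sigma$ is close to a constant $r^2$, then $s$ is close to $r$ on the set where $\chi\ne0$. It is essential that the errors need only be small compared with $r^2$ in $L_1$.

**Lemma 5.4.** *Let $u=(u_1,u_2,u_3)\colon\mathbb T^2\to\mathbb R^3$ be Lipschitz with $|\nabla u|\le L$. Let $\chi\colon\mathbb T^2\to\{-1,0,1\}$ and $s,\sigma\colon\mathbb T^2\to[0,1]$ be measurable, and let $r\in(0,1]$. Denote*
$$G=\{\chi\ne0\},\qquad\Delta=\int|\nabla u-H(\chi,s,\sigma)|+\int_G|\sigma-r^2| .$$
*Then*
$$\int_G|s^2-r^2|\le C\big(\Delta+r\sqrt\Delta\big).\tag{5.8}$$

*Proof.* Let $e=|\nabla u-H(\chi,s,\sigma)|$, $v=u_2+ru_1$ and $D=\partial_1-r\partial_2$. Up to errors not exceeding $e$, one has
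$$Dv\approx\chi(\sigma-r^2),\qquad\partial_2v\approx\chi(s+r),\qquad D(u_1+u_3)\approx\chi(s-r)+(2\chi^2-1)s .\tag{5.9}$$
In particular, $\|Dv\|_1\le\Delta$.

Let $\widetilde v$ be the truncation of $v$ in the variable $x_2$ at the level $2r$, with the corresponding set $S$, and put $w=v-\widetilde v$. By Proposition 4.2,
$$\partial_2w=(\partial_2v-2r)\mathbf 1_S,\qquad\|Dw\|_1\le2\Delta .$$
Using $\int\partial_2w=0$ and (2.1), one gets
$$\int\partial_2w\,\big(D(u_1+u_3)-r\big)=\int Dw\;\partial_2(u_1+u_3)\le2L\Delta .$$
Both factors on the left are bounded by $C$, so (5.9) yields
$$\int_S\big(\chi(s+r)-2r\big)\big(\chi(s-r)+(2\chi^2-1)s-r\big)\le C\Delta .$$
The integrand equals $2(s-r)^2$ if $\chi=1$, zero if $\chi=-1$, and $2r(s+r)\ge0$ if $\chi=0$. Hence
$$\int_{S\cap\{\chi=1\}}(s-r)^2\le C\Delta .$$
Outside $S$ one has $\partial_2v\le2r$. Therefore $(s-r)_+^2\le(s-r)_+\le e$ on $\{\chi=1\}\setminus S$. The same argument applies to $(-u_1,-u_2,u_3)$ and $-\chi$. Altogether,
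$$\int_G(s-r)_+^2\le C\Delta .$$
Since $(s^2-r^2)_+=(s-r)_+^2+2r(s-r)_+$, it follows that
$$\int_G(s^2-r^2)_+\le C\big(\Delta+r\sqrt\Delta\big).$$

Finally, (2.1) applied to $u_1$ and $u_2$ gives $\big|\int_G(s^2-\sigma)\big|\le C\Delta$, and so $\big|\int_G(s^2-r^2)\big|\le C\Delta$. Now (5.8) follows from the identity $|a|=2a_+-a$. □

*Proof of Theorem 5.1.* By Lemma 5.2, $Qf(tP)=0$ for $t\in\Lambda\cup\{0\}$. The function $f$ is 1-Lipschitz, hence so is $Qf$ by (2.2). Since $|P|=2$, the upper bound follows.

For the lower bound it suffices to treat $m=17$, $d=2$. Indeed, $f(\xi)$ is not less than the distance from the upper left $17\times2$ block of $\xi$ to $K$. So the general case follows by restricting a test function to the planes parallel to the first two axes and integrating. Below all constants are absolute.

Fix $t\in(0,1]$ and a test function $\varphi$ from (2.2). Choose a measurable $\zeta$ with values in $K$ such that
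$$e:=|tP+\nabla\varphi-\zeta|=f(tP+\nabla\varphi),$$
and let $\omega,\chi_j,s_j$ be the parameters of $\zeta$. Put $\varepsilon=\int e$ and $\eta=\varepsilon/t$. We have to prove that
$$\operatorname{dist}(t,\Lambda)\le Ct\,\eta^{1/16}.\tag{5.10}$$
Since $\operatorname{dist}(t,\Lambda)\le t$, we may suppose that $\eta\le1$.

*The last block.* Extend $v=\varphi_{16}+i\varphi_{17}$ by zero to the plane. In the unit square one has $|\bar\partial v|\le e$ and $|\partial v-(s_4-t)|\le e$. By (2.3) and Chebyshev's inequality,
$$\mu\{|s_4-t|>\lambda\}\le\min\{1,C\varepsilon/\lambda\}\le(C\varepsilon/\lambda)^{1/2}.$$
As $s_4\ge0$, integration over $\lambda\in(0,t)$ gives $\int(t-s_4)_+\le C\sqrt{\varepsilon t}$. Moreover, $|\int(s_4-t)|\le\varepsilon$. Thus
$$\int|s_4-t|\le Ct\,\eta^{1/2}.\tag{5.11}$$

*Passage to a bounded gradient.* Regard $\varphi$ as a periodic function and apply Proposition 4.1 with $\lambda=2(R+2)$. Where $|\nabla\varphi|>\lambda$, one has $|\nabla\varphi|\le2e$. We obtain a function $\psi$ with $\mu\{\psi\ne\varphi\}\le C\varepsilon$ and $|\nabla\psi|\le L$, where $L$ is an absolute constant. Hence
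$$\int|tP+\nabla\psi-\zeta|\le C\varepsilon .$$
The first fifteen rows of $P$ vanish, so Lemmas 5.3 and 5.4 apply to the corresponding components of $\psi$.

*The middle blocks.* Let $G=\{\omega_1=1\}$. This set coincides with $\{\chi_j\ne0\}$ for each $j$. Put $r_4=t$, $\theta_4=\eta^{1/2}$, and $r_j=r_{j+1}^{1/2}$, $\theta_j=\theta_{j+1}^{1/2}$ for $j=3,2,1$. We show by descending induction that
$$\int_G|s_j-r_j|\le Cr_j\theta_j .\tag{5.12}$$
For $j=4$ this follows from (5.11). Suppose that (5.12) holds for $j+1$, and apply Lemma 5.4 to the $j$-th middle block with $r=r_j$. Since $\varepsilon=\eta t\le r_{j+1}\theta_{j+1}$, one has $\Delta\le Cr_{j+1}\theta_{j+1}=Cr_j^2\theta_j^2$. Therefore
$$\int_G|s_j^2-r_j^2|\le Cr_j^2\theta_j .\tag{5.13}$$
This implies (5.12), because $r_j|s_j-r_j|\le|s_j^2-r_j^2|$.

*The first block.* Write $r=r_1=t^{1/8}$, note that $\theta_1=\eta^{1/16}$, and choose $k\ge0$ with $2^{-k-1}\le r\le2^{-k}$. For $s\ge0$ one has
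$$|q_k(s)-q_k(r)|\le|s^2-r^2|+3r|s-r|\le4|s^2-r^2| .$$
The set $B=\{\omega_2=-1\}$ lies in $G$, and $\omega_5=s_1$ on $B$. Using $0\le q_k(r)\le1$, Lemma 5.3 and (5.13) with $j=1$, one gets
$$\tfrac14q_k(r)\le q_k(r)\mu(B)+C\varepsilon\le C\,16^k\varepsilon+Cr^2\eta^{1/16}.$$
Here $16^k\varepsilon\le r^{-4}\eta r^8\le r^2\eta^{1/16}$. Hence $q_k(r)\le Cr^2\eta^{1/16}$.

Let $\delta$ be the distance from $r$ to $\{2^{-k-1},2^{-k}\}$. Then $q_k(r)\ge2^{-k-2}\delta\ge r\delta/4$. By the mean value theorem,
$$\operatorname{dist}(t,\Lambda)\le8(2r)^7\delta\le Cr^6q_k(r)\le Ct\,\eta^{1/16}.$$
This is (5.10), and (5.1) follows by taking the infimum over $\varphi$.

To obtain (5.2), compare the sequences $t=256^{-k}$ and $t=2\cdot256^{-k}$, $k\ge1$. On the first one $\operatorname{dist}(t,\Lambda)=0$, and on the second one $\operatorname{dist}(t,\Lambda)=t/2$. □

The conclusion does not depend on the exact values of the integrand.

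**Corollary 5.5.** *Let $m\ge17$ and $d\ge2$. Let $g\colon\mathbb R^{m\times d}\to\mathbb R$ be continuous, vanish on $K$ and satisfy $g\ge c_0f$ for some $c_0>0$. Let $\Phi$ be either the quasiconvex or the rank-one convex envelope of $g$. Then*
$$\{t\in[0,1]\mid\Phi(tP)=0\}=\Lambda\cup\{0\},$$
*and (5.2) holds for $\Phi$. Consequently, $\Phi$ is not codifferentiable at the origin, is not a difference of convex functions in any ball centred there, and is not semialgebraic.*

*Proof.* In both cases $\Phi$ is rank-one convex and $c_0Qf\le\Phi\le g$. So Lemma 5.2 and the lower bound in (5.1) apply. It remains to recall that finite convex functions are directionally differentiable, and that a semialgebraic subset of the line has finitely many components. □

**Remark 5.6.** Since $f(0)\ge1$, the piecewise affine function $g(\xi)=\min\{f(\xi),1/2\}+(|\xi|-R)_+$ is constant near the origin. It satisfies the assumptions of Corollary 5.5. Thus relaxation can destroy directional differentiability at a point near which the integrand is smooth.

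## 6. The relaxed functional

In this section we pass from the integrand to the functional. Put $g_1=f$ and
$$g_p(\xi)=f(\xi)+\max\{\|\xi\|^p-R^p,0\},\qquad1<p<\infty,$$
where $\|\cdot\|$ is the Euclidean norm. The function $g_p$ has growth and coercivity of order $p$ and satisfies the assumptions of Corollary 5.5. Consider the functionals
$$\mathcal I(u)=\int_\Omega g_p(\nabla u)\,dx,\qquad\overline{\mathcal I}(u)=\int_\Omega Qg_p(\nabla u)\,dx,\qquad u\in W^{1,p}(\Omega,\mathbb R^m).$$

**Theorem 6.1.** *Let $m\ge17$, $d\ge2$, $1\le p<\infty$, and let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Then $\mathcal I$ is codifferentiable at every point. The functional $\overline{\mathcal I}$ attains its global minimum at $u=0$, and there is $h\in C_0^\infty(\Omega,\mathbb R^m)$ for which*
$$\lim_{\alpha\downarrow0}\frac{\overline{\mathcal I}(\alpha h)-\overline{\mathcal I}(0)}\alpha$$
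*does not exist. In particular, neither $\overline{\mathcal I}$ nor its restriction to $W_0^{1,p}(\Omega,\mathbb R^m)$ is codifferentiable at $0$.*

*Proof.* By [7], Propositions 4.20 and 4.21 and Theorem 5.1, an integral functional is codifferentiable on $W^{1,p}$ if its integrand is built by finite sums, maxima and minima from $C^1$ functions with growth of order at most $p$ whose derivatives have growth of order at most $p-1$. By Proposition 3.2, $g_p$ is such an integrand. Also, $\overline{\mathcal I}\ge0=\overline{\mathcal I}(0)$.

Let $\ell$ be a Lipschitz constant of $Qg_p$ in the unit ball. The function $\Phi_\alpha(\xi)=Qg_p(\alpha\xi)/\alpha$ vanishes at the origin and is $\ell$-Lipschitz in the ball of radius $1/\alpha$. By Corollary 5.5 and the Arzelà–Ascoli theorem, there are two sequences $\alpha\downarrow0$ along which $\Phi_\alpha$ converges locally uniformly to globally Lipschitz functions with different values at $P$. Let $\Psi$ be the difference of these two limits, so that $\Psi(P)\ne0$.

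Suppose that the limit in the statement exists for every $h$. Then
$$\int_\Omega\Psi(\nabla h)\,dx=0\qquad\forall h\in C_0^\infty(\Omega,\mathbb R^m).$$
Take a matrix $\xi$ and a ball $U$ whose closure lies in $\Omega$, and choose $h$ with $\nabla h=\xi$ in $U$. Comparing $h$ with $h+\varphi$, one finds that
$$\int_U\Psi(\xi+\nabla\varphi)\,dx=\mu(U)\Psi(\xi)\qquad\forall\varphi\in C_0^\infty(U,\mathbb R^m).$$
Hence both $\Psi$ and $-\Psi$ are quasiconvex. Therefore $\Psi$ is affine in each entry of the matrix, and so it is a polynomial. Being globally Lipschitz, it is affine.

On the other hand, $Qg_p$ is convex on every rank-one line through the origin. So $\Phi_\alpha(\xi)$ converges as $\alpha\downarrow0$ whenever $\operatorname{rank}\xi\le1$, and $\Psi$ vanishes on all such matrices. They span $\mathbb R^{m\times d}$, whence $\Psi\equiv0$. This contradicts $\Psi(P)\ne0$. □

**Remark 6.2.** Let $\min\{m,d\}=1$, and let $g=g(\xi)$ be any nonnegative continuous integrand with growth of order $p$. Then $\int_\Omega Qg(\nabla u)\,dx$ is convex and continuous on $W^{1,p}$, hence codifferentiable. Thus, for such integrands, the codifferentiability theorem of [7] extends to relaxed functionals with an arbitrary number of unknown functions if and only if $d=1$. In the situation of Theorem 6.1 the optimality conditions of [7], Section 6, cannot be formulated for the relaxed problem at its minimizer $u=0$, since the codifferential that they involve does not exist.

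**Remark 6.3.** Two questions are left open. We do not know whether a piecewise affine example exists for $2\le m\le16$, in particular for $2\times2$ matrices. We also do not know whether the finite union of polytopes $K$ can be replaced by a finite set of matrices.
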